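\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KKT}{\operatorname{KKT}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\title{Bilevel Optimization over Nonconvex Solution Manifolds\\ at Optimal Rates via Exact Minimax Reformulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
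The minimax reformulation of bilevel optimization was proposed with large neural networks in mind. Its convergence theory, however, requires a strongly convex inner loss, and it matches the bilevel problem only as the penalty tends to infinity. We remove both restrictions. The inner loss may be nonconvex, with a manifold of global or local minimizers on which its Hessian is singular, provided it grows quadratically near that manifold. We construct a smooth minimax problem, with a fixed finite penalty, that has exactly the same value function and solutions as the bilevel problem, and whose stationary points near the manifold are exactly the bilevel KKT points. Under the Polyak--\L ojasiewicz condition the correspondence is global. Single-loop gradient descent ascent then finds an $\epsilon$-KKT point with $\mathcal O(\epsilon^{-2})$ exact gradients, or with $\mathcal O(\epsilon^{-6})$, $\mathcal O(\epsilon^{-4})$ or $\mathcal O(\epsilon^{-3})$ stochastic gradients, depending on the smoothness of the samples. All four exponents are optimal.
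\end{abstract}

\section{Introduction}

Hyper-parameter tuning and data reweighting choose an outer variable $\lambda$ so that a model trained on one loss performs well on another. When the trained model is not unique, the problem reads
\begin{equation}\label{P:bilevel}
\min_{\lambda\in\Lambda,\;u\in S(\lambda)} L_1(u,\lambda),
\qquad\text{with value function}\quad
\cL(\lambda)=\inf_{u\in S(\lambda)}L_1(u,\lambda).
\end{equation}
Here $L_1$ is the outer loss, $\Lambda\subseteq\R^p$ is closed and convex, and $S(\lambda)\subseteq\R^d$ is a set of minimizers of the inner loss $L_2(\cdot,\lambda)$. Wang, Pan, Pi and Zhang~\cite{wang} replace \eqref{P:bilevel} by
\begin{equation}\label{P:old}
\min_{\lambda\in\Lambda,\,\omega}\ \max_u\ L_1(\omega,\lambda)+\alpha\big(L_2(\omega,\lambda)-L_2(u,\lambda)\big).
\end{equation}
Their aim is to solve bilevel problems for deep networks with ordinary stochastic optimizers and at the cost of ordinary training. They prove that \eqref{P:old} approaches \eqref{P:bilevel} as $\alpha\to\infty$ under a growth condition on $L_2$. For strongly convex $L_2$ they obtain a sample complexity of $\mathcal O(\epsilon^{-6}\log(1/\epsilon))$, with $\alpha$ of order $1/\epsilon$.

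An over-parameterized model has a nonconvex loss and a continuum of minimizers. This raises three obstacles.
\begin{enumerate}
\item The inner Hessian is singular on $S(\lambda)$. The implicit function theorem does not apply, and the constraints $\nabla_uL_2=0$ have linearly dependent gradients.
\item A large penalty is no longer harmless. In \eqref{P:old}, the proxy $\omega$ sees curvature of order $\alpha$ across $S(\lambda)$, but it must also travel along $S(\lambda)$, where the curvature is of order one.
\item Gradient noise keeps the iterates off $S(\lambda)$, where the rank of the Hessian changes and its pseudo-inverse can be unbounded.
\end{enumerate}
We overcome all three with one change to \eqref{P:old}:
\begin{center}
\emph{Let a multiplier cancel the force that pulls the proxy off the inner solution set,\\ so that a bounded penalty is enough to hold it there.}
\end{center}

\textbf{Related work.} For strongly convex inner problems the rates are well understood. Penalty methods need $\widetilde{\mathcal O}(\epsilon^{-2})$ exact or $\widetilde{\mathcal O}(\epsilon^{-6})$ stochastic gradients~\cite{chen23,wang}, and the exponent $6$ is optimal~\cite{gu-lb}. Methods that carry a multiplier for the constraint $\nabla_uL_2=0$ reach $\epsilon^{-4}$ or $\epsilon^{-3}$ when the samples are smooth~\cite{soba,fde,sgha}. The closest of these is SGHA~\cite{sgha}, which solves a minimax problem for a regularized Lagrangian with the multiplier confined to a ball. It requires strong convexity, and its regularization must vanish with $\epsilon$.

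Much less is known when the inner solution is not unique. Under the Polyak--\L ojasiewicz (PL) condition, Shen, Xiao and Chen~\cite{shen} obtain $\widetilde{\mathcal O}(\epsilon^{-3})$ with exact gradients. Xiao, Lu and Chen~\cite{galet} obtain $\widetilde{\mathcal O}(\epsilon^{-2})$ with exact second-order information, for a residual that ignores the component of $\nabla_uL_1$ along $S(\lambda)$. In the stochastic case, Kwon et al.~\cite{kwon24} obtain $\epsilon^{-7}$, or $\epsilon^{-5}$ with smooth samples, and also allow inner constraints. Chen, Xu and Zhang~\cite{chen24} obtain $\widetilde{\mathcal O}(\epsilon^{-6})$. These two papers require a PL inequality or error bound for $L_2+sL_1$ uniformly in small $s\ge0$. In the PL form this forces $L_1$ to be constant on $S(\lambda)$ (Remark~\ref{rem:uniform}). Kwon et al.\ conjecture that regularity in $s$ is essential for efficient stochastic algorithms~\cite[Remark~3.3]{kwon24}. Huang~\cite{huang} obtains fast rates when the Hessian is nonsingular at the solutions. Manifolds of inner solutions are also studied in~\cite{arbel,masiha}, and their geometry in~\cite{rebjock}.

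Exact penalties built on the norm of $\nabla_uL_2$ are known, but they are nonsmooth~\cite{shen,zheng}. Smooth exact penalties go back to Fletcher~\cite{fletcher} and Di Pillo and Grippo~\cite{dipillo}; see~\cite{hu} for a related construction for strongly convex bilevel problems. They assume independent constraint gradients. They are also nonlinear in the data, so sampling biases their gradients.

\subsection{Contributions}
\begin{itemize}
\item We give a smooth minimax problem, affine in $(L_1,L_2)$, that is exactly equivalent to \eqref{P:bilevel} for every $\alpha\ge500\kappa^3$, where $\kappa$ is a condition number (Theorems~\ref{thm:value} and~\ref{thm:stat}). Convexity, uniqueness and invertibility of the Hessian are not needed.
\item We determine the optimal dependence on $\epsilon$ for finding KKT points of \eqref{P:bilevel} in five oracle models (Theorem~\ref{thm:rates}). Under the PL condition on $L_2$ alone, any initialization works. Without a global condition on the landscape, it suffices to start from a model trained to an accuracy that does not depend on $\epsilon$.
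\item We obtain the same rates for the hyper-gradient when $L_1$ satisfies an error bound along $S(\lambda)$ (Corollary~\ref{cor:hyper}). Neither result uses regularity of $L_2+sL_1$ in $s$.
\end{itemize}

\section{Proposed Problem and Method}\label{sec:method}

The assumptions hold for all $u\in\R^d$ and all $\lambda$ in an open convex set containing $\Lambda$. The symbol $\nabla$ without a subscript denotes the joint gradient. Applied to $L_1$ or $L_2$, $\nabla_u$ denotes the gradient in the first argument. We write $\dd_\lambda(u)=\dist(u,S(\lambda))$ and $\kappa=\ell/\mu\ge1$.

\begin{assumption}\label{a:smooth}
The maps $\nabla L_1$, $\nabla L_2$ and $\nabla^2L_2$ are $\ell$-Lipschitz, $\|\nabla_uL_1\|\le\ell$, and $\cL\ge0$.
\end{assumption}

\begin{assumption}\label{a:growth}
Each $S(\lambda)$ is nonempty and closed, and $L_2(\cdot,\lambda)$ takes a constant value $V(\lambda)$ on it. For some $\rho\in[1/\kappa,\infty]$:
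\begin{itemize}
\item[(i)] $L_2(u,\lambda)-V(\lambda)\ge\frac\mu2\dd_\lambda(u)^2$ whenever $\dd_\lambda(u)\le\rho$;
\item[(ii)] $\dd_{\lambda'}(u)\le2\kappa\|\lambda-\lambda'\|$ whenever $u\in S(\lambda)$.
\end{itemize}
\end{assumption}

Any positive radius and any finite Lipschitz constant can be accommodated by enlarging $\ell$. For finite $\rho$, the set $S(\lambda)$ is a branch of local minimizers, and the loss may have saddles or better minima elsewhere. An example is $L_2=1-\cos(u_2-\sin u_1-\lambda)$ with $S(\lambda)=\{u_2=\sin u_1+\lambda\}$. For $\rho=\infty$, we have $S(\lambda)=\arg\min L_2(\cdot,\lambda)$. Then (i) is the set-valued form of the growth condition of \cite[Theorem~1]{wang} with exponent $2$, and (ii) is automatic (Appendix~\ref{app:lemmas}).

By the \emph{PL case} we mean that $V(\lambda)=\min L_2(\cdot,\lambda)$, $S(\lambda)=\arg\min L_2(\cdot,\lambda)$ and $\|\nabla_uL_2\|^2\ge2\mu(L_2-V)$ everywhere. This implies (i) with $\rho=\infty$~\cite{karimi}, and hence $\|\nabla_uL_2(u,\lambda)\|\ge\mu\,\dd_\lambda(u)$.

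\begin{defi}
A point $u$ is \emph{regular} at $\lambda$ if $\|\nabla_uL_2(u,\lambda)\|\ge\frac\mu2\dd_\lambda(u)$.
\end{defi}
Every point within distance $1/\kappa$ of $S(\lambda)$ is regular (Lemma~\ref{lem:geom}). In the PL case every point is regular.

Fix $\alpha\ge500\kappa^3$, and let $\cB\subset\R^d$ be the closed ball of radius $r=2\kappa/\alpha$ about the origin. The minimizing player holds $x=(\lambda,\omega,v)\in\cX:=\Lambda\times\R^d\times\cB$, and the maximizing player holds $y=(u,z)\in\R^{2d}$. The objective is
\begin{equation}\label{P:new}
F(x,y)=L_1(z,\lambda)+\alpha\Big(L_2(\omega,\lambda)-L_2(u,\lambda)+\langle v,\nabla_uL_2(z,\lambda)\rangle-\frac\mu4\|z-\omega\|^2\Big).
\end{equation}
Setting $v=0$ and $z=\omega$ recovers \eqref{P:old}. With $U(\lambda)=\{u:\dd_\lambda(u)<\rho\}$, the proposed problem is
\begin{equation}\label{P:minimax}
\min_{x\in\cX,\ \omega\in U(\lambda)}\Phi(x),\qquad \Phi(x):=\max_{u\in U(\lambda),\ z\in\R^d}F(x,y).
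\end{equation}
The restriction to $U(\lambda)$ is void when $\rho=\infty$, and the algorithm never has to enforce it.

To read \eqref{P:new}, introduce the Lagrangian $G(u,\gamma,\lambda)=L_1(u,\lambda)+\langle\gamma,\nabla_uL_2(u,\lambda)\rangle$. Maximizing over $z$ replaces $L_1(\omega,\lambda)$ in \eqref{P:old} by the upper Moreau envelope of $G(\cdot,\alpha v,\lambda)$, which is roughly $G+\|\nabla_uG\|^2/(\alpha\mu)$. Minimizing over $v$ then removes the component of $\nabla_uL_1$ normal to $S(\lambda)$.

\begin{thm}[Exact equivalence]\label{thm:value}
Let Assumptions~\ref{a:smooth} and~\ref{a:growth} hold, and let $\alpha\ge500\kappa^3$.
\begin{itemize}
\item[(1)] For every $\lambda\in\Lambda$, $\ \inf_{\omega\in U(\lambda),\,v\in\cB}\Phi(\lambda,\omega,v)=\cL(\lambda)$.
\item[(2)] A pair $(\omega,\lambda)$ is a global solution of \eqref{P:bilevel} if and only if $(\lambda,\omega,v)$ is a global solution of \eqref{P:minimax} for some $v$.
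\item[(3)] A pair $(\omega,\lambda)$ with $\omega$ regular is a local solution of \eqref{P:bilevel} if and only if $(\lambda,\omega,v)$ is a local solution of \eqref{P:minimax} for some $v$.
\end{itemize}
\end{thm}

Algorithms find approximately stationary points, so we also need a quantitative statement. Let $N$ denote the normal cone, and define
\begin{align*}
\KKT(u,\gamma,\lambda)&=\|\nabla_uL_2(u,\lambda)\|+\|\nabla_uG(u,\gamma,\lambda)\|+\dist\big(0,\nabla_\lambda G(u,\gamma,\lambda)+N_\Lambda(\lambda)\big),\\
\cR(x,y)^2&=\dist\big(0,\nabla_xF(x,y)+N_{\cX}(x)\big)^2+\|\nabla_yF(x,y)\|^2 .
\end{align*}
The middle term of $\KKT$ includes the derivative of $L_1$ along $S(\lambda)$.

\begin{thm}[Equivalence of stationary points]\label{thm:stat}
Under the hypotheses of Theorem~\ref{thm:value}, let $(x,y)\in\cX\times\R^{2d}$ with $u$ and $\omega$ regular at $\lambda$. Then
\[
\KKT(\omega,\alpha v,\lambda)\le80\kappa\,\cR(x,y),\qquad \|z-\omega\|\le\frac{35}{\alpha\mu}\cR(x,y).
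\]
Conversely, if $\omega\in S(\lambda)$ and $\KKT(\omega,\gamma,\lambda)=0$ for some $\gamma$, then $\cR=0$ at $u=z=\omega$ for some $v\in\cB$.
\end{thm}

These bounds have no additive term of order $1/\alpha$. The two theorems also show that every local solution of \eqref{P:bilevel} is a KKT point. The next result explains why the construction needs a maximizing player, a derivative of $L_2$, and quadratic growth.

\begin{prop}\label{prop:limits}
Consider reformulations $\Psi$ whose auxiliary variables range over fixed sets.
\begin{itemize}
\item[(1)] If $\Psi$ is affine in $L_2$, then $\inf\Psi=\cL$ cannot hold on all instances satisfying our assumptions with $\mu=1$, $\ell=3$.
\item[(2)] If $\Psi$ depends on $L_2$ only through an additive linear combination of its values, with bounded total absolute weight, then $\inf\sup\Psi=\cL$ cannot hold on all these instances.
\item[(3)] Under quartic instead of quadratic growth, $\cL$ need not be an infimum of functions with uniformly Lipschitz gradients.
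\end{itemize}
\end{prop}

\textbf{Discussion of existing constructions.} Minimizing over the multiplier while penalizing $\|\nabla_uG\|^2$ is the idea of Di Pillo and Grippo~\cite{dipillo}. Here a Moreau envelope replaces that squared norm, and the value gap of \eqref{P:old} replaces the squared constraint. This makes $F$ affine in the data and smooth under Assumption~\ref{a:smooth} alone. The main difficulty is that $F$ gives almost no control over the part of $v$ tangent to $S(\lambda)$. That part can reach the boundary of $\cB$ however large the ball is. The proof of Theorem~\ref{thm:stat} shows that this creates no false stationary points.

\subsection{Stochastic Extension of the Exact Formulation}\label{sec:stoch}

To avoid Hessian-vector products we use finite differences, as in~\cite{fde,sgha}. For $t\in(0,1]$, let $F_t$ be $F$ with $\langle v,\nabla_uL_2(z,\lambda)\rangle$ replaced by
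\[
T_t(z,v,\lambda)=\big(L_2(z+tv,\lambda)-L_2(z,\lambda)\big)/t,
\]
and put $F_0=F$. Computing $\nabla F_t$ takes one gradient of $L_1$ and four gradients of $L_2$. Replacing them by stochastic gradients gives an unbiased estimate $\hat g$ of $\nabla F_t$. Call a random map $h$ \emph{mean-square Lipschitz} if $\E\|h(a)-h(b)\|^2\le\ell^2\|a-b\|^2$. We consider five oracles.
\begin{itemize}
\item[(O1)] Gradients are exact.
\item[(O2)] Gradients of $L_1$ and $L_2$ are unbiased, with variances at most $\sigma_1^2$ and $\sigma_2^2$.
\item[(O3)] In addition to (O2), an inner sample $\zeta$ can be evaluated at several points, and $\nabla L_2(\cdot\,;\zeta)$ is mean-square Lipschitz.
\item[(O4)] In addition to (O3), an outer sample $\xi$ can be reused, and $\nabla L_1(\cdot\,;\xi)$ and $\nabla^2L_2(\cdot\,;\zeta)$ are mean-square Lipschitz.
\item[(O5)] $L_1$ and $L_2$ are averages of $n$ terms that satisfy the three mean-square conditions above.
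\end{itemize}
In (O3)--(O5), the four inner gradients share one sample. Write $W=(x,y)$. Algorithm~\ref{alg} tracks $\nabla F_t$ by momentum or by the PAGE estimator~\cite{page}:
\begin{align}
m_{k+1}&=(1-\theta)m_k+\theta\,\hat g(W_{k+1}),\tag{M}\label{M}\\
m_{k+1}&=\begin{cases}\text{the mean of $b_0$ fresh copies of $\hat g(W_{k+1})$}&\text{with probability }\theta,\\
m_k+\frac1b\sum_{j=1}^b\big(\hat g_j(W_{k+1})-\hat g_j(W_k)\big)&\text{otherwise.}\end{cases}\tag{P}\label{PAGE}
\end{align}

\begin{algorithm}[ht]
\caption{Gradient descent ascent on the exact reformulation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\lambda_0\in\Lambda$, $u_0$, and parameters $\alpha,t,\eta,\theta,b_0,b,K$
\STATE Set $\omega_0=z_0=u_0$, $v_0=0$, $\eta_x=\eta/(96\kappa)^2$; let $m_0$ be the mean of $b_0$ copies of $\hat g(W_0)$
\FOR{$k=0,\dots,K-1$}
\STATE $x_{k+1}=\mathrm{Proj}_{\cX}(x_k-\eta_xm_k^x)$, \quad $y_{k+1}=y_k+\eta\,m_k^y$
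\STATE Compute $m_{k+1}$ by \eqref{M} or \eqref{PAGE}
\ENDFOR
\STATE \textbf{Output:} $(\hat\omega,\hat\gamma,\hat\lambda)=(\omega_k,\alpha v_k,\lambda_k)$ for $k$ uniform in $\{1,\dots,K\}$
\end{algorithmic}
\end{algorithm}

All variables move simultaneously, the penalty never changes, and the memory is $\mathcal O(d+p)$.

\section{Preliminaries and Theoretical Analysis}\label{sec:analysis}

Throughout this section, Assumptions~\ref{a:smooth} and~\ref{a:growth} hold and $\alpha\ge500\kappa^3$. The first lemma collects facts about the solution set. They are known in related forms~\cite{nouiehed,rebjock}, and we prove them to fix the constants.

\begin{lem}\label{lem:geom}
Let $\bar u\in S(\lambda)$ and $H=\nabla^2_{uu}L_2(\bar u,\lambda)$.
\begin{itemize}
\item[(i)] $\nabla_uL_2(\bar u,\lambda)=0$, and every eigenvalue of $H$ is $0$ or at least $\mu$.
\item[(ii)] If $He=0$, then $\dd_\lambda(\bar u+se)=o(|s|)$ as $s\to0$, and $\nabla^2_{\lambda u}L_2(\bar u,\lambda)e=0$.
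\item[(iii)] Every $u$ with $\dd_\lambda(u)\le1/\kappa$ is regular.
\item[(iv)] $V$ is differentiable and $\nabla V(\lambda)=\nabla_\lambda L_2(\bar u,\lambda)$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:struct}
Let $\ell_F=6\alpha\ell$ and $\chi=24\kappa$. On $\cX\times\R^{2d}$:
\begin{itemize}
\item[(i)] for all $t\in[0,1]$, $\nabla F_t$ is $\ell_F$-Lipschitz and $\|\nabla F_t-\nabla F\|\le3\kappa\ell t$;
\item[(ii)] $F$ is $\frac{\alpha\mu}4$-strongly concave in $z$, with maximizer $z(x)$;
\item[(iii)] $\nabla\Phi(x)=\nabla_xF(x,(\bar u,z(x)))$ for every $\bar u\in S(\lambda)$, and $\nabla\Phi$ is $2\chi\ell_F$-Lipschitz;
\item[(iv)] if $u$ is regular, then $\|\nabla\Phi(x)-\nabla_xF(x,y)\|\le\chi\|\nabla_yF(x,y)\|$.
\end{itemize}
\end{lem}

\begin{rem}
In the PL case, $-F(x,\cdot)$ is a PL function of $u$ plus a strongly convex function of $z$, so it is $\frac{\alpha\mu}4$-PL. Thus \eqref{P:minimax} is a standard nonconvex--PL minimax problem with condition number $24\kappa$. By Theorem~\ref{thm:stat}, any solver for that class that accepts a convex constraint on $x$ finds KKT points of \eqref{P:bilevel} with the same dependence on $\epsilon$.
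\end{rem}

\subsection{Single-Loop Gradient Descent Ascent Algorithm}

\begin{thm}\label{thm:rates}
Suppose that one of the following holds.
\begin{itemize}
\item[(a)] We are in the PL case and $u_0$ is arbitrary. Put $q=0$.
\item[(b)] $q\in(0,1)$, $\ \alpha\ge208\kappa^2\big(L_1(u_0,\lambda_0)+2\ell\big)/(q\mu)$, and $\dd_{\lambda_0}(u_0)\le\alpha^{-1/2}$.
\end{itemize}
For every sufficiently small $\epsilon$, the remaining parameters of Algorithm~\ref{alg} can be chosen so that there is an event $\mathcal E$ of probability at least $1-q$ on which $\hat\omega$ is regular, and
\[
\E\big[\KKT(\hat\omega,\hat\gamma,\hat\lambda)^2\,\mathbf 1_{\mathcal E}\big]\le\epsilon^2 .
\]
The expected number of gradient evaluations is as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
(O1)&(O2)&(O3)&(O4)&(O5)\\ \midrule
$\mathcal O(\epsilon^{-2})$&$\mathcal O(\epsilon^{-6})$&$\mathcal O(\epsilon^{-4})$&$\mathcal O(\epsilon^{-3})$&$\mathcal O(n+\sqrt n\,\epsilon^{-2})$\\
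\bottomrule
\end{tabular}
\end{center}
The hidden constants do not depend on $d$, $p$ or $n$.
\end{thm}

Under (O1) the iterates are deterministic and $\mathcal E$ always occurs.

None of these exponents can be improved. If $L_1=f(\lambda)$, $L_2=\frac\mu2\|u\|^2$ and $\Lambda=\R^p$, then $\KKT\ge\|\nabla f\|$. Making $\|\nabla f\|\le\epsilon$ for smooth $f$ takes $\Omega(\epsilon^{-2})$ exact gradients~\cite{carmon}. It takes $\Omega(\epsilon^{-4})$ gradients of bounded variance, and $\Omega(\epsilon^{-3})$ if they are also mean-square Lipschitz~\cite{arjevani}. Linear-span methods need $\Omega(n+\sqrt n\epsilon^{-2})$ component gradients~\cite{page}. For (O2), Gu, Wu and Yang~\cite{gu-lb} show that $\Omega(\epsilon^{-6})$ queries are needed to make $\|\nabla\cL\|\le\epsilon$ when $L_2$ is strongly convex. That bound transfers to KKT points by the corollary below.

\subsection{From KKT Points to Small Hyper-gradients}

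For $u\in S(\lambda)$, let $g_\lambda(u)$ be the projection of $\nabla_uL_1(u,\lambda)$ onto $\ker\nabla^2_{uu}L_2(u,\lambda)$. This is the gradient of $L_1$ along $S(\lambda)$. Let $S^*(\lambda)=\arg\min_{u\in S(\lambda)}L_1(u,\lambda)$.

\begin{cor}\label{cor:hyper}
Suppose that for all $\lambda$ the set $S^*(\lambda)$ is nonempty and
\[
\min\{1,\dist(u,S^*(\lambda))\}\le M\|g_\lambda(u)\|\qquad\text{for all }u\in S(\lambda).
\]
Then $\cL$ is differentiable, and there is $C=C(\ell,\mu,M)$ such that
\[
\dist\big(0,\nabla\cL(\lambda)+N_\Lambda(\lambda)\big)\le C\,\KKT(\omega,\gamma,\lambda)
\]
whenever $\omega$ is regular, $\|\gamma\|\le2\kappa$ and $\KKT(\omega,\gamma,\lambda)\le1/C$. Hence, by Markov's inequality, the rates of Theorem~\ref{thm:rates} also hold for finding an $\epsilon$-stationary point of $\cL$ with any fixed probability less than $1-q$.
\end{cor}

\begin{rem}\label{rem:uniform}
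Suppose that $L_2+sL_1$ is $\mu$-PL in $u$ for all small $s\ge0$, as in~\cite{chen24}. For $u,u'\in S(\lambda)$, the PL inequality at $u$ gives $s(L_1(u,\lambda)-L_1(u',\lambda))\le s^2\ell^2/(2\mu)$. Letting $s\to0$ shows that $L_1$ is constant on $S(\lambda)$; compare \cite[Proposition~3.4]{kwon24}. This is the case $M=0$ of Corollary~\ref{cor:hyper}. The corollary also covers $L_2=\frac12(u_2-\lambda)^2$ and $L_1=(1+u_1^2+u_2^2)^{1/2}$ with $\lambda$ bounded. There $\arg\min(L_2+sL_1)$ jumps from a line at $s=0$ to a point at $s>0$.
\end{rem}

\section{Conclusion}

A multiplier term and a proximal term make the minimax reformulation exact at a finite penalty, even when the inner loss is nonconvex and its minimizers form a manifold. As a result, finding KKT points of such problems has the same complexity in $\epsilon$ as in the strongly convex case. With exact gradients or smooth samples it has the same complexity as single-level training. The results require an unconstrained inner problem and a known lower bound on $\mu$ that is uniform along the branch. We have not optimized the powers of $\kappa$ or tested the method numerically.

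\appendix

\section{Proofs of the Preliminary Lemmas}\label{app:lemmas}

Throughout the appendices, $\bar u$, $\bar\omega$ and $\bar z$ denote nearest points of $S(\lambda)$ to $u$, $\omega$ and $z$, unless specified otherwise. We often use the following consequence of Assumption~\ref{a:smooth}:
\begin{equation}\label{eq:G}
\text{if }\|\gamma\|\le2\kappa,\text{ then }\nabla_{(u,\lambda)}G(\cdot,\gamma,\cdot)\text{ is Lipschitz with constant }\ell(1+2\kappa)\le3\kappa\ell .
\end{equation}

We first check that Assumption~\ref{a:growth}(i) with $\rho=\infty$ implies (ii). Let $u\in S(\lambda)$, and let $u'$ be a nearest point of $S(\lambda')$ to $u$. The function $\psi=L_2(\cdot,\lambda')-L_2(\cdot,\lambda)$ is $\ell\|\lambda-\lambda'\|$-Lipschitz. Since $L_2(u,\lambda)\le L_2(u',\lambda)$,
\[
\tfrac\mu2\|u-u'\|^2\le L_2(u,\lambda')-L_2(u',\lambda')\le\psi(u)-\psi(u')\le\ell\|\lambda-\lambda'\|\,\|u-u'\| .
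\]

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
\textbf{For claim (i):} The point $\bar u$ is a local minimizer, so the gradient vanishes and $H\succeq0$. Let $He=he$ with $\|e\|=1$ and $h>0$. For small $s>0$, let $u_s$ be a nearest point of $S(\lambda)$ to $\bar u+se$, so that $\|u_s-\bar u\|\le2s$. Both $\bar u$ and $u_s$ are critical points, so Taylor's theorem gives $\|H(u_s-\bar u)\|\le2\ell s^2$. Hence $|\langle e,u_s-\bar u\rangle|\le2\ell s^2/h$, and $\dd_\lambda(\bar u+se)\ge s-2\ell s^2/h$. Quadratic growth now gives $\frac h2s^2+O(s^3)\ge\frac\mu2s^2-O(s^3)$, so $h\ge\mu$.

\textbf{For claim (ii):} If $He=0$, then $L_2(\bar u+se,\lambda)-V(\lambda)=O(|s|^3)$, and quadratic growth gives $\dd_\lambda(\bar u+se)=O(|s|^{3/2})$. Next, fix $b\in\R^p$ and choose $u_s\in S(\lambda+sb)$ with $\|u_s-\bar u\|=O(|s|)$. Then
\[
0=\nabla_uL_2(u_s,\lambda+sb)=H(u_s-\bar u)+s\nabla^2_{u\lambda}L_2(\bar u,\lambda)b+O(s^2).
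\]
Take the inner product with $e$, divide by $s$, and let $s\to0$.

\textbf{For claim (iii):} Let $\bar u$ be nearest to $u$, and assume $u\ne\bar u$. For $e\in\ker H$, claim (ii) gives $\|u-\bar u\|\le\|u-\bar u-se\|+o(|s|)$ for both signs of $s$. Thus $u-\bar u\perp\ker H$. By claim (i),
\[
\|\nabla_uL_2(u,\lambda)\|\ge\mu\|u-\bar u\|-\tfrac\ell2\|u-\bar u\|^2\ge\tfrac\mu2\dd_\lambda(u).
\]

\textbf{For claim (iv):} Choose $u'\in S(\lambda')$ within $2\kappa\|\lambda'-\lambda\|$ of $\bar u$. Since $\nabla_uL_2(\bar u,\lambda)=0$,
\[
V(\lambda')=L_2(u',\lambda')=V(\lambda)+\langle\nabla_\lambda L_2(\bar u,\lambda),\lambda'-\lambda\rangle+O(\|\lambda'-\lambda\|^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:struct}]
\textbf{For claim (i):} With $T_0=\langle v,\nabla_uL_2(z,\lambda)\rangle$, we have for all $t\in[0,1]$
\begin{equation}\label{eq:T}
\nabla_vT_t=\nabla_uL_2(z+tv,\lambda),\qquad
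\nabla_{(z,\lambda)}T_t=\int_0^1\nabla^2L_2(z+stv,\lambda)\,(v,0)\,ds .
\end{equation}
For $t>0$ the integral equals $(\nabla L_2(z+tv,\lambda)-\nabla L_2(z,\lambda))/t$. Since $t,r\le1$, each map in \eqref{eq:T} is $\ell$-Lipschitz in $v$ and $\ell$-Lipschitz in $(z,\lambda)$. So $\nabla T_t$ is $2\ell$-Lipschitz. The other terms of $F_t$ contribute $\ell+2\alpha\ell+\alpha\mu$, for a total of at most $6\alpha\ell$. By \eqref{eq:T} again, $\|\nabla F_t-\nabla F\|\le\alpha\ell t(r+r^2/2)\le3\kappa\ell t$.

\textbf{For claim (ii):} By \eqref{eq:G}, the modulus is at least $\alpha\mu/2-3\kappa\ell\ge\alpha\mu/4$.

\textbf{For claim (iii):} By Assumption~\ref{a:growth}(i),
\begin{equation}\label{eq:Phi}
\Phi(x)=\max_z\Big\{G(z,\alpha v,\lambda)-\tfrac{\alpha\mu}4\|z-\omega\|^2\Big\}+\alpha\big(L_2(\omega,\lambda)-V(\lambda)\big).
\end{equation}
The gradient formula follows from Danskin's theorem and Lemma~\ref{lem:geom}(iv). By claims (i) and (ii), $z(x)$ is Lipschitz with constant $4\ell_F/(\alpha\mu)=\chi$. By Assumption~\ref{a:growth}(ii), the point $\bar u$ can be moved by at most $2\kappa$ times the change in $\lambda$. So $\nabla\Phi$ has Lipschitz constant at most $\ell_F(1+2\kappa+\chi)\le2\chi\ell_F$.

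\textbf{For claim (iv):} Regularity and claim (ii) give $\|y-(\bar u,z(x))\|\le\frac4{\alpha\mu}\|\nabla_yF(x,y)\|$. Now apply claims (i) and (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:stat}}

Write $\delta=z-\omega$, $a=\nabla_uL_1(z,\lambda)$, $c=\nabla_uL_2(z,\lambda)$ and $H=\nabla^2_{uu}L_2(z,\lambda)$. Note that $\|a\|/\alpha\le\mu r/2$. The $z$, $\omega$ and $v$ blocks of the residual, divided by $\alpha$, are
\[
g_z=\frac a\alpha+Hv-\frac\mu2\delta,\qquad
g_\omega=\nabla_uL_2(\omega,\lambda)+\frac\mu2\delta,\qquad
g_v=c+\nu v .
\]
Here $g_v$ is the shortest vector in $c+N_{\cB}(v)$, so $\nu\ge0$, and $\nu=0$ unless $\|v\|=r$. Put $e=\|g_z\|+\|g_\omega\|+\|g_v\|$. The heart of the proof is the bound
\begin{equation}\label{eq:key}
\mu\|\delta\|\le20e .
\end{equation}
Suppose instead that $e<D/20$, where $D=\mu\|\delta\|$. We will show that $\|v\|=r$, and then that the tangent and normal parts of $v$ are too short for this.

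\textbf{Step 1: $z$ is close to $S(\lambda)$.} The formula for $g_z$ gives
\begin{equation}\label{eq:D}
\tfrac9{20}D\le\tfrac{\mu r}2+\|Hv\|\le\tfrac32\ell r,
\qquad\text{so}\qquad
\|\delta\|\le\frac{20\kappa^2}{3\alpha}\le\frac1{75\kappa}.
\end{equation}
The formula for $g_\omega$ gives $\|\nabla_uL_2(\omega,\lambda)\|\le\frac{11}{20}D$. Since $\omega$ is regular, $\dd_\lambda(\omega)\le1.1\|\delta\|$, and so $\dd_\lambda(z)\le2.1\|\delta\|\le1/(30\kappa)$. Thus $z$ is regular, and $H$ is within $\mu/30$ of the Hessian at $\bar z$. By Lemma~\ref{lem:geom}(i) and Weyl's inequality, the spectrum of $H$ lies in
\[
\big[-\tfrac\mu{30},\tfrac\mu{30}\big]\ \cup\ \big[\tfrac{29\mu}{30},\infty\big).
\]
Let $\Pi_0$ and $\Pi_1$ be the spectral projections for these two intervals, and let $A=H-\frac\mu2I$. Then $\|A^{-1}\|\le\frac{20}{9\mu}$.

\textbf{Step 2: $v$ is on the boundary and its tangent part is short.} By Taylor's theorem, $\nabla_uL_2(\omega,\lambda)=c-H\delta+\varrho$ with $\|\varrho\|\le\frac\ell2\|\delta\|^2\le D/80$. Therefore
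\begin{equation}\label{eq:c}
A\delta=c-g_\omega+\varrho,\qquad
\|c\|\ge\big(\tfrac9{20}-\tfrac1{20}-\tfrac1{80}\big)D=\tfrac{31}{80}D>7e .
\end{equation}
Expanding $0=\nabla_uL_2(\bar z,\lambda)$ around $z$ gives $\|c-H(z-\bar z)\|\le\frac\mu{60}\dd_\lambda(z)$. Since $z$ is regular,
\[
\|\Pi_0c\|\le\big(\tfrac1{30}+\tfrac1{60}\big)\mu\,\dd_\lambda(z)\le\tfrac1{10}\|c\| .
\]
Now $\nu v=g_v-c$ and $\|g_v\|\le\|c\|/7$. So $\nu\|v\|\ge\frac67\|c\|>0$ and $\nu\|\Pi_0v\|\le\frac27\|c\|$. It follows that
\begin{equation}\label{eq:tangent}
\|v\|=r,\qquad\|\Pi_0v\|\le r/3 .
\end{equation}

\textbf{Step 3: the normal part of $v$ is short.} By \eqref{eq:c}, $\delta=A^{-1}(-\nu v+g_v-g_\omega+\varrho)$. Substituting this into the formula for $g_z$ gives
\[
\Big(H+\frac{\mu\nu}2A^{-1}\Big)v=-\frac a\alpha+\beta,\qquad
\beta:=g_z+\frac\mu2A^{-1}(g_v-g_\omega+\varrho).
\]
By \eqref{eq:D},
\[
\|\beta\|\le\tfrac{10}9(e+\|\varrho\|)\le\tfrac5{72}D\le\tfrac16\big(\tfrac{\mu r}2+\|Hv\|\big).
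\]
On the range of $\Pi_1$, the matrices $H$ and $A^{-1}$ commute and are both positive definite. Since $\nu\ge0$,
\[
\|H\Pi_1v\|\le\Big\|\Big(H+\frac{\mu\nu}2A^{-1}\Big)\Pi_1v\Big\|\le\frac{\mu r}2+\|\beta\| .
\]
By \eqref{eq:tangent}, $\|Hv\|\le\|H\Pi_1v\|+\mu r/90$. Combining the last three bounds gives
\[
\tfrac56\|H\Pi_1v\|\le\big(\tfrac12+\tfrac1{12}+\tfrac1{540}\big)\mu r\le\tfrac35\mu r .
\]
Hence $\|\Pi_1v\|\le\frac{30}{29}\cdot\frac{18}{25}r\le\frac34r$. Then $\|v\|^2\le(\frac19+\frac9{16})r^2<r^2$, which contradicts \eqref{eq:tangent}. This proves \eqref{eq:key}. Since $\alpha e\le\sqrt3\,\cR$, it also proves the bound on $\|z-\omega\|$.

\textbf{Step 4: the KKT residual.} By \eqref{eq:key},
\[
\|\nabla_uL_2(\omega,\lambda)\|\le11e,\qquad
\|\nabla_uG(z,\alpha v,\lambda)\|=\alpha\|g_z+\tfrac\mu2\delta\|\le11\alpha e .
\]
We have $\nabla_\lambda F=\nabla_\lambda G(z,\alpha v,\lambda)+\alpha(\nabla_\lambda L_2(\omega,\lambda)-\nabla_\lambda L_2(u,\lambda))$. By Lemma~\ref{lem:geom}(iv), $\nabla_\lambda L_2$ takes the same value at $\bar\omega$ and $\bar u$, however far apart they are. So the last term has norm at most
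\[
\alpha\ell\big(\dd_\lambda(\omega)+\dd_\lambda(u)\big)\le22\kappa\alpha e+2\kappa\|\nabla_uF\| .
\]
By \eqref{eq:G}, moving from $z$ to $\omega$ changes each of $\nabla_uG$ and $\nabla_\lambda G$ by at most $60\kappa^2e$. Adding up,
\[
\KKT(\omega,\alpha v,\lambda)\le(11+120\kappa^2+11\alpha+22\kappa\alpha)e+2\kappa\|\nabla_uF\|+\dist(0,\nabla_\lambda F+N_\Lambda(\lambda)).
\]
This is at most $34\kappa$ times the sum of the five block norms of the residual, hence at most $34\sqrt5\,\kappa\cR\le80\kappa\cR$.

\textbf{Converse.} Take $u=z=\omega$ and $v=-H^+a/\alpha$, where $H^+$ is the pseudo-inverse. By Lemma~\ref{lem:geom}(i), $\|v\|\le r/2$. Since $a+H\gamma=0$, we have $\gamma-\alpha v\in\ker H$. By Lemma~\ref{lem:geom}(ii), replacing $\gamma$ by $\alpha v$ changes neither $\nabla_uG$ nor $\nabla_\lambda G$. So the $z$ and $\lambda$ blocks of the residual vanish. The other three vanish because $\nabla_uL_2(\omega,\lambda)=0$. \qed

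\section{Proofs of Theorem~\ref{thm:value} and Proposition~\ref{prop:limits}}

\begin{lem}\label{lem:sandwich}
\begin{itemize}
\item[(i)] For all $x\in\cX$,
$\ \Phi(x)\ge L_1(\bar\omega,\lambda)+\alpha(L_2(\omega,\lambda)-V(\lambda))-\frac{\alpha\mu}4\dd_\lambda(\omega)^2$.
If $\dd_\lambda(\omega)\le\rho$, this is at least $L_1(\bar\omega,\lambda)+\frac{\alpha\mu}4\dd_\lambda(\omega)^2$.
\item[(ii)] Let $z\in S(\lambda)$, with $a$ and $H$ evaluated at $z$ as above. Let $v\in\cB$ satisfy $a+\alpha Hv=g_\lambda(z)$; one such choice is $v^\circ=-H^+a/\alpha$, which has norm at most $r/2$. Put $\omega=z-\frac2{\alpha\mu}g_\lambda(z)$. Then $\omega\in U(\lambda)$ and
\[
\Phi(\lambda,\omega,v)\le L_1(z,\lambda)-\tfrac{\alpha\mu}8\|z-\omega\|^2 .
\]
\item[(iii)] If $z$ is a local minimizer of $L_1(\cdot,\lambda)$ on $S(\lambda)$, then $g_\lambda(z)=0$.
\end{itemize}
\end{lem}

\begin{proof}
For (i), take $z=\bar\omega$ in \eqref{eq:Phi}.

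For (ii), note that $\|z-\omega\|\le r<1/\kappa$. The choice of $\omega$ makes $\nabla_zF$ vanish at $z$, so $z$ is the maximizer in \eqref{eq:Phi}. Since $z-\omega\in\ker H$, we have $L_2(\omega,\lambda)-V(\lambda)\le\frac\ell6\|z-\omega\|^3\le\frac\mu8\|z-\omega\|^2$. Substitute this into \eqref{eq:Phi}.

For (iii), Lemma~\ref{lem:geom}(ii) provides points of $S(\lambda)$ of the form $z-sg_\lambda(z)+o(s)$. At these points $L_1$ equals $L_1(z,\lambda)-s\|g_\lambda(z)\|^2+o(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
\textbf{For claim (1):} Lemma~\ref{lem:sandwich}(i) gives the lower bound. Lemma~\ref{lem:sandwich}(ii), applied to each $z\in S(\lambda)$, gives the upper bound.

\textbf{For claim (2):} By claim (1), both problems have the same optimal value. If $x$ attains it, Lemma~\ref{lem:sandwich}(i) forces $\omega\in S(\lambda)$ and shows that $(\omega,\lambda)$ is optimal. If $(\omega,\lambda)$ is optimal, parts (iii) and (ii) give $\Phi(\lambda,\omega,v^\circ)\le L_1(\omega,\lambda)$.

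\textbf{For claim (3):} Let $(\omega,\lambda)$ be a local solution of \eqref{P:bilevel}. As before, $x=(\lambda,\omega,v^\circ)$ satisfies $\Phi(x)\le L_1(\omega,\lambda)$. As $x'\to x$, Assumption~\ref{a:growth}(ii) gives $\dd_{\lambda'}(\omega')\to0$, so a nearest point $\bar\omega'\in S(\lambda')$ tends to $\omega$. For $x'$ near $x$, Lemma~\ref{lem:sandwich}(i) then yields $\Phi(x')\ge L_1(\bar\omega',\lambda')\ge L_1(\omega,\lambda)\ge\Phi(x)$.

Conversely, let $x=(\lambda,\omega,v)$ minimize $\Phi$ on a relatively open neighborhood $\mathcal N\subseteq\cX$, with $\omega$ regular. By Lemma~\ref{lem:struct}(iii), $\cR(x,(\bar\omega,z(x)))=0$. Theorem~\ref{thm:stat} gives $z(x)=\omega\in S(\lambda)$ and $a+\alpha Hv=0$, so $\Phi(x)=L_1(\omega,\lambda)$. Fix $s>0$ so small that $v_s=(1-s)v+sv^\circ$ satisfies $(\lambda,\omega,v_s)\in\mathcal N$. Then $\|v_s\|<r$ and $a+\alpha Hv_s=0$.

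Let $(z',\lambda')$ be feasible for \eqref{P:bilevel}, with corresponding $a'$ and $H'$, and put
\[
v'=v_s-(H')^+\big(a'/\alpha+H'v_s\big),\qquad\omega'=z'-\tfrac2{\alpha\mu}g_{\lambda'}(z').
\]
Then $a'+\alpha H'v'=g_{\lambda'}(z')$. As $(z',\lambda')\to(\omega,\lambda)$, we have $a'+\alpha H'v_s\to0$ while $\|(H')^+\|\le1/\mu$. So $v'\to v_s$ and $\omega'\to\omega$, and eventually $(\lambda',\omega',v')\in\mathcal N$. Lemma~\ref{lem:sandwich}(ii) then gives $L_1(z',\lambda')\ge\Phi(\lambda',\omega',v')\ge\Phi(x)=L_1(\omega,\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
\textbf{For claim (1):} Take $L_1=\sqrt{1+u^2}$ and $L_2=u^2-2bu$. An infimum of affine functions of $b$ is concave in $b$, but $\cL=\sqrt{1+b^2}$ is not.

\textbf{For claim (2):} Take $L_1=1+\sin u$ and $L_2^\pm=u^2\pm h^3\sin(u/h)$ with $0<h\le1$. The minimizers are $\mp h^2/2+o(h^2)$, so the two values of $\cL$ differ by $h^2+o(h^2)$ as $h\to0$. The two values of $\inf\sup\Psi$ differ by $O(\|L_2^+-L_2^-\|_\infty)=O(h^3)$.

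\textbf{For claim (3):} Take $L_1=1+\sin u$ and $L_2=\phi(u)-\lambda u$, where $\phi(0)=\phi'(0)=0$ and $\phi''(u)=3\min\{u^2,1\}$. Near $\lambda=0$, the inner loss has uniform local quartic growth and $\cL(\lambda)=1+\sin(\lambda^{1/3})$. This function is not locally Lipschitz. A finite infimum of functions with uniformly Lipschitz gradients is semiconcave, and hence locally Lipschitz.
\end{proof}

\section{Proofs of Theorem~\ref{thm:rates} and Corollary~\ref{cor:hyper}}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We use the potential $P(W)=2\Phi(x)-F(W)$, of a type that is standard for minimax problems~\cite{yang}. Here it also acts as a barrier that keeps the iterates near $S(\lambda)$. By \eqref{eq:Phi}, $\Phi-F\ge\alpha(L_2(u,\lambda)-V(\lambda))$. Lemma~\ref{lem:sandwich}(i) and $\cL\ge0$ then give, for all $W$,
\begin{equation}\label{eq:Plow}
P(W)\ge\alpha\big(L_2(\omega,\lambda)-V(\lambda)\big)-\tfrac{\alpha\mu}4\dd_\lambda(\omega)^2+\alpha\big(L_2(u,\lambda)-V(\lambda)\big).
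\end{equation}
At the initial point, $F(W_0)=L_1(u_0,\lambda_0)$ and $\Phi(x_0)\le L_1(u_0,\lambda_0)+\frac{\ell^2}{\alpha\mu}+\frac{\alpha\ell}2\dd_{\lambda_0}(u_0)^2$. Hence
\[
P(W_0)\le\Delta:=L_1(u_0,\lambda_0)+\ell+\ell\max\{1,\alpha\,\dd_{\lambda_0}(u_0)^2\}.
\]
In case (b), $\Delta=L_1(u_0,\lambda_0)+2\ell$.

\textbf{Step 1: parameters.} Let $\epsilon_0=c_0\epsilon/\kappa^2$ for a small absolute constant $c_0$. Set $t=\epsilon_0/(3\kappa\ell)$, so that $\|\nabla F_t-\nabla F\|\le\epsilon_0$. By Minkowski's inequality, $\hat g$ has variance at most $\sigma^2$, where
\[
\sigma=0\ \text{ in (O1)},\qquad
\sigma=\sigma_1+3\alpha\sigma_2+2\alpha\sigma_2/t\ \text{ in (O2)},\qquad
\sigma=\sigma_1+3\alpha\sigma_2+\alpha\ell r\ \text{ in (O3), (O4)}.
\]
The last term in each sum accounts for the difference quotient. In (O4) and (O5), the proof of Lemma~\ref{lem:struct}(i), with $L^2$ norms, gives $\E\|\hat g(W)-\hat g(W')\|^2\le\ell_F^2\|W-W'\|^2$.

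Let $\bar\eta=1/(900\kappa^2\alpha\ell)$, and choose the estimator as follows.
\begin{itemize}
\item In (O1)--(O3), use \eqref{M} with $\theta=\min\{1,\epsilon_0^2/\sigma^2\}$, $b_0=\lceil1/\theta\rceil$ and $\eta=\theta\bar\eta$.
\item In (O4) and (O5), use \eqref{PAGE} with $b=\lceil\sqrt{b_0}\rceil$, $\theta=1/b$ and $\eta=\bar\eta$. In (O4), take $b_0=\lceil\sigma^2/\epsilon_0^2\rceil$. In (O5), take $b_0=n$ and let each large batch be a full pass.
\end{itemize}
Set $K=\lfloor\Delta/(\eta\epsilon_0^2)\rfloor$. The expected cost is $\mathcal O(b_0+K)$ for \eqref{M} and $\mathcal O(b_0+bK)$ for \eqref{PAGE}. This gives the five stated bounds.

\textbf{Step 2: descent.} Put
\[
X_k=\frac{\|x_{k+1}-x_k\|}{\eta_x},\qquad Y_k=\|m_k^y\|,\qquad E_k=\|m_k-\nabla F(W_k)\|,\qquad D_k=\eta_xX_k^2+\eta Y_k^2 .
\]
Note that $\eta_x=\eta/(16\chi^2)$ and $\|W_{k+1}-W_k\|^2\le\eta D_k$. Suppose that $u_k$ is regular. The projection gives $\langle m_k^x,x_{k+1}-x_k\rangle\le-\eta_xX_k^2$. We have $\nabla_xP=\nabla_xF+2(\nabla\Phi-\nabla_xF)$ and $\|\nabla_yF(W_k)\|\le Y_k+E_k$. So Lemma~\ref{lem:struct} yields
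\begin{align*}
P(W_{k+1})-P(W_k)\le{}&-\eta_xX_k^2+2\chi\eta_xY_kX_k+3\chi\eta_xE_kX_k-\eta Y_k^2+\eta E_kY_k\\
&+\tfrac52\chi\ell_F\eta_x^2X_k^2+\tfrac12\ell_F\eta^2Y_k^2 .
\end{align*}
The second line is at most $D_k/4$, because $\eta\ell_F\le1/150$. By Young's inequality, the three cross terms are at most $\frac14\eta_xX_k^2+\frac14\eta Y_k^2$, $\ \frac14\eta_xX_k^2+\frac9{16}\eta E_k^2$ and $\frac14\eta Y_k^2+\eta E_k^2$, respectively. Hence
\begin{equation}\label{eq:descent}
P(W_{k+1})\le P(W_k)-\tfrac14D_k+2\eta E_k^2 .
\end{equation}

\textbf{Step 3: estimation error.} In case (a), let $\tau=\infty$. In case (b), let $\tau$ be the first $k$ for which
\[
s_k:=\max\{\dd_{\lambda_k}(u_k),\dd_{\lambda_k}(\omega_k)\}>\frac1{2\kappa}.
\]
Then $\tau\ge1$, and $u_k$ and $\omega_k$ are regular for $k<\tau$. Put $T=\min\{\tau,K\}$ and $\cD=\E\sum_{k<T}D_k$. This is finite because the iterates have finite second moments.

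Let $e_k=m_k-\nabla F_t(W_k)$, and let $\mathcal F_k$ be the history up to and including $m_k$. It determines $W_{k+1}$ and the event $\{k<T\}$. The conditional expectation $\E[\|e_{k+1}\|^2\mid\mathcal F_k]$ is at most
\begin{align*}
&(1-\theta)\|e_k\|^2+\theta^{-1}\ell_F^2\|W_{k+1}-W_k\|^2+\theta^2\sigma^2&&\text{for \eqref{M}},\\
&(1-\theta)\|e_k\|^2+b^{-1}\ell_F^2\|W_{k+1}-W_k\|^2+\theta\epsilon_0^2&&\text{for \eqref{PAGE}}.
\end{align*}
The first line follows by separating the fresh noise and using $\|(1-\theta)(e+f)\|^2\le(1-\theta)\|e\|^2+\|f\|^2/\theta$. The second follows by conditioning on the coin. With our parameters, both are at most $(1-\theta)\|e_k\|^2+\theta D_k/(64\eta)+\theta\epsilon_0^2$. Multiply by $\mathbf 1_{\{k<T\}}\ge\mathbf 1_{\{k+1<T\}}$, take expectations and sum:
\[
\E\sum_{k<T}\|e_k\|^2\le\frac{\E\|e_0\|^2}\theta+\frac{\cD}{64\eta}+K\epsilon_0^2 .
\]
In (O5), $e_0=0$. In the other cases, $\E\|e_0\|^2\le\epsilon_0^2$, and $\theta K\ge1$ for small $\epsilon$. Since $E_k^2\le2\|e_k\|^2+2\epsilon_0^2$, we get
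\begin{equation}\label{eq:err}
\E\sum_{k<T}E_k^2\le6K\epsilon_0^2+\frac{\cD}{32\eta}.
\end{equation}
Summing \eqref{eq:descent} over $k<T$ and using $\eta K\epsilon_0^2\le\Delta$ gives
\begin{equation}\label{eq:sum}
\E P(W_T)+\tfrac3{16}\cD\le13\Delta .
\end{equation}

\textbf{Step 4: the iterates stay near the branch.} In case (a), \eqref{eq:Plow} gives $P\ge0$. In case (b), we claim that
\begin{equation}\label{eq:barrier}
P(W_T)\ge\tfrac{\alpha\mu}4s_T^2-\tfrac1{16}D_{T-1}.
\end{equation}
If $s_T\le1/\kappa$, this follows from \eqref{eq:Plow} and quadratic growth. Otherwise, $s_{T-1}\le1/(2\kappa)$ and Assumption~\ref{a:growth}(ii) give
\[
s_T/2\le s_T-s_{T-1}\le3\kappa\|W_T-W_{T-1}\|,\qquad\text{so}\qquad s_T^2\le36\kappa^2\eta D_{T-1}.
\]
Smoothness gives $L_2(u,\lambda)-V(\lambda)\ge-\frac\ell2\dd_\lambda(u)^2$ for all $u$. So \eqref{eq:Plow} yields
\[
P(W_T)-\tfrac{\alpha\mu}4s_T^2\ge-\tfrac32\alpha\ell s_T^2\ge-54\kappa^2\alpha\ell\eta D_{T-1}\ge-\tfrac1{16}D_{T-1},
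\]
which proves \eqref{eq:barrier}. In both cases, \eqref{eq:sum} now becomes
\[
\frac{\alpha\mu}{16\kappa^2}\Pr(\tau\le K)+\frac{\cD}8\le13\Delta .
\]
Thus $\mathcal E=\{\tau>K\}$ has probability at least $1-q$, and $\cD\le104\Delta\le208\eta K\epsilon_0^2$.

\textbf{Step 5: the residual.} The projection gives $(x_k-x_{k+1})/\eta_x-m_k^x\in N_{\cX}(x_{k+1})$. Hence
\[
\cR(W_{k+1})\le(X_k^2+Y_k^2)^{1/2}+E_k+\ell_F\|W_{k+1}-W_k\|\le2(X_k^2+Y_k^2)^{1/2}+E_k .
\]
Since $X_k^2+Y_k^2\le16\chi^2D_k/\eta$, the bound on $\cD$ and \eqref{eq:err} give
\[
\frac1K\,\E\sum_{k<T}\cR(W_{k+1})^2\le C_0\kappa^2\epsilon_0^2
\]
for an absolute constant $C_0$. On $\mathcal E$, we have $T=K$, and Theorem~\ref{thm:stat} applies to $W_1,\dots,W_K$. So $\E[\KKT^2\,\mathbf 1_{\mathcal E}]\le6400\,C_0\kappa^4\epsilon_0^2$, which is at most $\epsilon^2$ when $c_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hyper}]
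Implied constants depend only on $\ell$, $\mu$ and $M$. For $u\in S(\lambda)$ and any $\gamma$, the vector $g_\lambda(u)$ is also the projection of $\nabla_uG(u,\gamma,\lambda)$ onto the kernel of the Hessian. So the hypothesis implies
\begin{equation}\label{eq:eb}
\dist(u,S^*(\lambda))\le M\|\nabla_uG(u,\gamma,\lambda)\|\quad\text{whenever the right side is less than }1 .
\end{equation}

Let $u^*\in S^*(\lambda)$, evaluate $a$ and $H$ at $u^*$, and put $\gamma^*=-H^+a$. By Lemma~\ref{lem:sandwich}(iii), $\nabla_uG(u^*,\gamma^*,\lambda)=0$. For $\lambda'$ near $\lambda$, Assumption~\ref{a:growth}(ii), \eqref{eq:G} and \eqref{eq:eb} provide $u'\in S^*(\lambda')$ with $\|u'-u^*\|=O(\|\lambda'-\lambda\|)$. Therefore
\[
\cL(\lambda')=G(u',\gamma^*,\lambda')=\cL(\lambda)+\langle\nabla_\lambda G(u^*,\gamma^*,\lambda),\lambda'-\lambda\rangle+O(\|\lambda'-\lambda\|^2).
\]
So $\nabla\cL(\lambda)=\nabla_\lambda G(u^*,\gamma^*,\lambda)$ for every $u^*\in S^*(\lambda)$.

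Now let $\varepsilon=\KKT(\omega,\gamma,\lambda)$ be small. Regularity gives $\|\omega-\bar\omega\|\le2\varepsilon/\mu$. By \eqref{eq:G} and \eqref{eq:eb}, there is $u^*\in S^*(\lambda)$ with $\|u^*-\omega\|=O(\varepsilon)$, and so $\KKT(u^*,\gamma,\lambda)=O(\varepsilon)$. By Lemma~\ref{lem:geom}(i) and (ii),
\[
\|\nabla_\lambda G(u^*,\gamma,\lambda)-\nabla\cL(\lambda)\|
=\|\nabla^2_{\lambda u}L_2(u^*,\lambda)H^+H(\gamma-\gamma^*)\|
\le\kappa\|\nabla_uG(u^*,\gamma,\lambda)\|=O(\varepsilon).
\]
The stated bound follows from the triangle inequality.
\end{proof}

\end{document}
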